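# Order-Two Convergence of a Nonmonotone Smoothing Newton Algorithm for Solvable Monotone Linear Weighted Complementarity Problems, with a Sharp Line Search Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Tang and Zhang proved that their smoothing Newton algorithm for the monotone weighted complementarity problem converges with order $2-2d$. They assume that the inverse Jacobians are $O(\mu^{-d})$ for some $d<1/2$, where $\mu$ is the smoothing parameter, together with an error bound and a uniform semismoothness condition. We remove all three assumptions for linear problems over the nonnegative orthant. With the Chen–Harker–Kanzow–Smale function and an Armijo constant above $3/8$, the unchanged algorithm converges from every starting point, for every solvable monotone problem and every weight, R-quadratically and with every Q-order below two. The threshold $3/8$ cannot be lowered, and Q-quadratic convergence can fail. The theorem extends to symmetric cone blocks with interior weights, provided the residual tends to zero. For nonlinear problems over arbitrary symmetric cones, we raise the order to $1+\sqrt{1-2d}$ under the original assumptions.

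**Keywords** Smoothing Newton algorithm · Weighted complementarity problem · Degenerate solution · Nonisolated solution · Order of convergence

**Mathematics Subject Classification** 90C33 · 90C53 · 65K05

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$, let $w\in\mathcal K$, and let $F:\mathbb V\times\mathbb V\times\mathbb R^m\to\mathbb V\times\mathbb R^m$ be continuously differentiable. Potra's weighted complementarity problem [13] asks for $(x,s,y)$ with

$$\text{(WCP)}\qquad x,s\in\mathcal K,\quad F(x,s,y)=0,\quad x\circ s=w. \tag{1.1}$$

Its basic instance is the linear problem over the orthant,

$$\text{(LWCP)}\qquad x,s\in\mathbb R^n_+,\quad Px+Qs+Ry=a,\quad xs=w. \tag{1.2}$$

This covers the linear complementarity problem (LCP), convex quadratic programming and Fisher market equilibria. For existence results see [2].

Smoothing Newton methods of the type of Qi, Sun and Zhou [14] rewrite (1.1) as an equation $\mathcal H(z)=0$ in $z=(\mu,x,s,y)$, with solution set $\mathcal Z^*$. Their classical local theory requires nonsingular generalized Jacobians. Tang and Zhang [18] proposed a nonmonotone algorithm of this type, called NSNA, and replaced nonsingularity by three conditions:

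$$\|\mathcal H'(z^k)^{-1}\|=O(\mu_k^{-d})\quad\text{for some }d\in[0,1/2), \tag{1.3}$$

$$\mathcal H(z^k)\to0,\qquad \operatorname{dist}(z^k,\mathcal Z^*)=O(\|\mathcal H(z^k)\|), \tag{1.4}$$

$$\mathcal H(z)=O(\|z-\bar z\|),\qquad \mathcal H(z)-\mathcal H'(z)(z-\bar z)=O(\|z-\bar z\|^2). \tag{1.5}$$

In (1.5), $z$ is close to $\mathcal Z^*$ and $\bar z$ is a nearest point of $\mathcal Z^*$. Their main theorem [18, Theorem 9] states that, for a solvable monotone WCP, the iterates then converge with Q-order $2-2d$. Condition (1.3) concerns the iterates rather than the data, and it can fail for a monotone LCP in two variables (Example 1).

Other results for singular problems need strict complementarity or a different method. Huang, Qi and Sun [10] obtained a prescribed order below two for a modified smoothing Newton algorithm for the monotone LCP, when an accumulation point is strictly complementary; see also [12]. Tseng [22] and Engelke and Kanzow [6] analyzed predictor–corrector smoothing methods near strictly complementary, possibly nonunique, solutions. Superlinear convergence at degenerate solutions is known for specially designed interior-point and proximal point methods [17, 24], for regularized Newton-type methods under error bounds [11], and for a semismooth Newton method for polyhedral projection with an extreme-point correction [5]. For WCP, later work includes a Levenberg–Marquardt method analyzed under a local error bound [19] and an accelerated method with an additional Newton step [20]. A path-following smoothing Newton method of polynomial complexity for symmetric cone programming is given in [4].

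In this paper we keep NSNA as it is. Its line search is governed by the Armijo constant $\sigma(1-\gamma)\in(0,1/2)$, which the user chooses. We prove the following.

- Use the Chen–Harker–Kanzow–Smale (CHKS) function and take $\sigma(1-\gamma)>3/8$. For **every solvable monotone LWCP and every starting point**, the iterates converge to a solution, R-quadratically and with every Q-order below two (Theorem 4). The solution set may be unbounded and need not contain a strictly complementary point.
- The same holds for affine monotone problems with additional symmetric cone blocks whose weights are interior, provided $\mathcal H(z^k)\to0$ (Theorem 4).
- For every $\sigma<3/8$ and all small $\gamma$, there are a monotone LCP and a starting point for which convergence is only linear. Above the threshold, Q-quadratic convergence can still fail (Theorem 6).
- For a general solvable monotone WCP, conditions (1.3)–(1.5) give the Q-order $1+\sqrt{1-2d}$, which exceeds $2-2d$ for $d\in(0,1/2)$ (Theorem 5).

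We know of no earlier theorem that gives such a rate for a method of the type of [14] from every starting point, with no assumption on an LWCP beyond monotonicity and solvability.

Section 2 collects preliminaries. Section 3 describes the reformulation and Section 4 the algorithm. Section 5 contains the convergence analysis, Section 6 the examples, and Section 7 concluding remarks. Two computations are deferred to the Appendix.

Products and quotients of real vectors are componentwise, and $\mathbf 1$ is the vector of ones. The letters $c,C$ denote positive constants that are independent of $k$ and may change from line to line. We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ for all large $k$, and $a_k\asymp b_k$ if also $b_k\lesssim a_k$. We often omit the index $k$ and mark iteration $k+1$ by a superscript $+$.

## 2 Euclidean Jordan Algebra and Scaled Subspaces

We refer to [7] for Euclidean Jordan algebras. The unit is $e$, the inner product is $\operatorname{Tr}(x\circ s)$, and $x\succ0$ means $x\in\operatorname{int}\mathcal K$. We use the following published facts.

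**(F1)** [18, Lemmas 1 and 2] If $g\in\mathcal K$ and $g^2\succ u^2$, then $g\pm u\succ0$. If $a,b,a\circ b\succ0$, $a\circ\xi+b\circ\eta=0$ and $\langle\xi,\eta\rangle\ge0$, then $\xi=\eta=0$.

**(F2)** [9] The distance to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the residual.

**(F3)** [15] If a continuous piecewise affine map $\Phi$ has a zero, there are $c,C>0$ such that $\operatorname{dist}(z,\Phi^{-1}(0))\le C\|\Phi(z)\|$ whenever $\|\Phi(z)\|\le c$.

**(F4)** [16, 21] The projector onto a fixed subspace of $\mathbb R^n$ that is orthogonal for the inner product $\langle\cdot,D\,\cdot\rangle$ has Euclidean norm bounded uniformly over all positive diagonal matrices $D$.

The next lemma says that coordinates of very different scales interact weakly. Separation by scales is the idea behind the layered least squares of Vavasis and Ye [23]. The conjugation in (2.2) is the device of Combes and Thomas [3].

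**Lemma 1** *Let $L\subset\mathbb R^n\times\mathbb R^n$ be an $n$-dimensional subspace on which $\langle\xi,\eta\rangle\ge0$. There is $\chi>0$ with the following property. For $\omega\in\mathbb R^n_{++}$, put $L_\omega=\{(\xi/\omega,\omega\eta):(\xi,\eta)\in L\}$ and $\rho_i=\omega_i+1/\omega_i$. Then $L_\omega=\{(p,q):p-q=U(p+q)\}$ for a matrix $U$ with*

$$\|U\|\le1,\qquad |U_{ij}|\le\chi\min\{\rho_i/\rho_j,\ \rho_j/\rho_i\}. \tag{2.1}$$

*For any index set $S$, any $\varepsilon\in(0,1]$ and $\Lambda=\operatorname{diag}(\rho_i^{\varepsilon/2})_{i\in S}$,*

$$\|\Lambda U_{SS}\Lambda^{-1}\|\le1+n\chi\varepsilon. \tag{2.2}$$

*Proof* See the Appendix. □

## 3 Basic Ideas of the Algorithm

### 3.1 Smoothing Functions

For $\tau\in[0,4)$ and $t\in[1,2]$, Tang and Zhang define

$$\psi(\mu,x,s)=x+s-\sqrt{x^2+s^2+(\tau-2)x\circ s+(4-\tau)w+4\mu^te}$$

and $\mathcal H(z)=(\mu,F(x,s,y),\psi(\mu,x,s))$. The zeros of $\mathcal H$ are the points $(0,x,s,y)$ for which $(x,s,y)$ solves (1.1). The CHKS function is the case $\tau=0$, $t=2$:

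$$\psi=v-g,\qquad u=x-s,\quad v=x+s,\quad g=g(\mu,u)=\sqrt{u^2+4w+4\mu^2e}.$$

We put $\hat x=(g+u)/2$ and $\hat s=(g-u)/2$, so that

$$x=\hat x+\psi/2,\qquad s=\hat s+\psi/2,\qquad \hat x\circ\hat s=w+\mu^2e. \tag{3.1}$$

The spectral decomposition gives $\|g(\mu,u)-g(0,u)\|\le2\mu\|e\|$. In a scalar coordinate with zero weight, $|\psi_i-2\min\{x_i,s_i\}|\le2\mu$.

**Lemma 2** *If $w\succ0$, then $g$ is smooth on $\mathbb R\times\mathbb V$ and $\|\partial_ug(\mu,u)\|<1$ everywhere.*

*Proof* The argument of the square root is interior, so $g$ is smooth. By (F1) and (3.1), $\hat x,\hat s,\hat x\circ\hat s\succ0$. Let $\Delta u\ne0$, $\Delta g=\partial_ug\,\Delta u$, $\xi=\Delta g+\Delta u$ and $\eta=\Delta g-\Delta u$. Differentiating the last identity of (3.1) gives $\hat s\circ\xi+\hat x\circ\eta=0$. By (F1), $\|\Delta g\|^2-\|\Delta u\|^2=\langle\xi,\eta\rangle<0$. □

### 3.2 The Reformulation and Its Error Bound

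We call WCP *monotone* if it satisfies the following assumption of [18].

**Assumption 3.1** At every point, $\operatorname{rank}F'_y=m$, and $F'(x,s,y)(\Delta x,\Delta s,\Delta y)=0$ implies $\langle\Delta x,\Delta s\rangle\ge0$.

**Assumption 3.2** The map $F$ is affine and WCP has a solution. Moreover $\mathbb V=\mathbb R^I\times\mathbb V'$, $\mathcal K=\mathbb R^I_+\times\mathcal K'$ and $w=(0,w')$ with $w'\in\operatorname{int}\mathcal K'$. Either factor may be absent.

Every solvable LWCP satisfies Assumption 3.2 with $I=\{i:w_i=0\}$. *Until the end of Sect. 5.2, both assumptions hold and $\psi$ is the CHKS function.*

We fix orthonormal coordinates on $\mathbb V'$, indexed by a set $W$, and put $n=\dim\mathbb V$. Let $\mathcal A=\{(x,s):F(x,s,y)=0\text{ for some }y\}$, and let $L$ be its direction space. The rank condition gives $\dim L\ge n$. Monotonicity makes $(\xi,\eta)\mapsto\xi+\eta$ injective on $L$. Hence $\dim L=n$, and Lemma 1 applies.

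**Lemma 3** *All solutions have the same $(x_W,s_W)$. For each $i\in I$, one of $x_i,s_i$ vanishes on the whole solution set. There are $c,C>0$ such that $\operatorname{dist}(z,\mathcal Z^*)\le C\|\mathcal H(z)\|$ whenever $\mu\ge0$ and $\|\mathcal H(z)\|\le c$.*

*Proof* Fix a solution $(x^*,s^*,y^*)$ and let $h=\|\mathcal H(z)\|$ be small. By (F3), there is $(x',s')\in\mathcal A$ within $O(h)$ of $(x,s)$ with $\min\{x'_I,s'_I\}=0$. Since $(x'_i-x_i^*)(s'_i-s^*_i)\le0$ on $I$, monotonicity gives $\langle x'_W-x^*_W,s'_W-s^*_W\rangle\ge0$. Put $\Delta=\|u'_W-u_W^*\|$. Integrating the bound of Lemma 2 along a segment, we obtain

$$\Delta\le\|v'_W-v^*_W\|\le\|g(0,u'_W)-g(0,u^*_W)\|+O(h)\le\Delta-c\min\{1,\Delta\}+O(h).$$

Hence $(x_W,s_W)=(x_W^*,s_W^*)+O(h)$, and the case $h=0$ is the first claim. For two solutions, monotonicity now forces $x'_is^*_i=x_i^*s'_i=0$ on $I$, which gives the second claim. The third follows from (F3) applied to the system $F=0$, $\min\{x_I,s_I\}=0$, $(x_W,s_W)=(x_W^*,s_W^*)$. □

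Exchanging the names $x_i$ and $s_i$ for some $i\in I$ affects neither the assumptions nor the algorithm. We may therefore assume that the solutions $(x,s)$ form the polyhedron

$$\{(x,s^*)\in\mathcal A:\ x_W=x_W^*,\ x_I\ge0\},\qquad\text{where } s_I^*=0. \tag{3.2}$$

Monotonicity applied to $(x-x^*+\lambda\xi,\,s-s^*)$ for all real $\lambda$ shows that

$$(\xi,0)\in L,\quad \xi_W=0,\quad (x,s)\in\mathcal A\quad\Longrightarrow\quad\langle\xi_I,s_I\rangle=0. \tag{3.3}$$

## 4 The Algorithm

We write $h_k=\|\mathcal H(z^k)\|$.

**Algorithm 4.1** (NSNA [18])

*Step 1.* Take $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$ and any $z^0$ with $\mu_0\ge\gamma$. Put $\mathcal C_0=h_0^2$ and $k=0$.

*Step 2.* Put $\beta_k=\gamma\min\{1,\mathcal C_k\}$ and solve $\mathcal H'(z^k)\Delta z^k=-\mathcal H(z^k)+(\beta_k,0,0)$.

*Step 3.* Take the largest $\alpha_k\in\{1,\delta,\delta^2,\dots\}$ with
$$\|\mathcal H(z^k+\alpha_k\Delta z^k)\|^2\le[1-2\sigma(1-\gamma)\alpha_k]\,\mathcal C_k.$$

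*Step 4.* Put $z^{k+1}=z^k+\alpha_k\Delta z^k$ and $\mathcal C_{k+1}=(1+\mathcal C_k)h_{k+1}^2/(1+h_{k+1}^2)$. Increase $k$ and return to Step 2.

By [18, Theorems 5, 6 and Lemma 3], Assumption 3.1 implies that the algorithm is well defined, that $0<\beta_k\le\mu_k$ and $h_k^2\le\mathcal C_k$, and that $\mathcal C_k$ is nonincreasing. It also implies that $h_k\to0$ if $\{z^k\}$ has an accumulation point. The stopping test $h_k=0$ of [18] is never met, since $\mu_k>0$.

Let $\tilde z=z+\Delta z=(\beta,\tilde x,\tilde s,\tilde y)$ be the Newton point and put $\theta=\beta/\mu\in(0,1]$. Then

$$(\tilde x,\tilde s)\in\mathcal A,\qquad z^+=(1-\alpha)z+\alpha\tilde z,\qquad \mu^+=(1-\alpha+\alpha\theta)\mu.$$

For $i\in I$ we have $\hat x_i\hat s_i=\mu^2$, and the Newton equation reads $\hat s_i\tilde x_i+\hat x_i\tilde s_i=2\mu\beta$. So there are numbers $r_i$ with

$$\tilde x_i=(\theta+r_i)\hat x_i,\qquad\tilde s_i=(\theta-r_i)\hat s_i. \tag{4.1}$$

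A step of length $\alpha$ thus replaces the vector $(u_i,2\mu)$, whose norm is $g_i$, by

$$(1-\alpha+\alpha\theta)(u_i,2\mu)+\alpha r_ig_i\,(1,0). \tag{4.2}$$

In particular,

$$g_i^+\le(1-\alpha+\alpha\theta+\alpha|r_i|)\,g_i. \tag{4.3}$$

As in [1], concavity of the scalar CHKS function gives $\psi_i^+\le(1-\alpha)\psi_i$. Since $\prod_{j<k}(1-\alpha_j)\le\mu_k/\mu_0$, it follows that

$$x_i\le\hat x_i+C\mu,\qquad s_i\le\hat s_i+C\mu\qquad(i\in I). \tag{4.4}$$

**Lemma 4** *Let $a\in(0,1]$.*

(i) *If $0\le Y^+\le(1-\alpha+\alpha\theta^a)Y$, then $Y^+/(\mu^+)^a\le Y/\mu^a$.*

(ii) *If $f$ is affine and $f(\tilde z^k)=O(\beta_k^a)$, then $f(z^k)=O(\mu_k^a)$.*

*Proof* By concavity, $(1-\alpha)\mu^a+\alpha\beta^a\le(\mu^+)^a$. This gives (i) directly and (ii) by induction. □

## 5 Convergence Analysis

### 5.1 Global Convergence

Steps 3 and 4 give

$$\mathcal C_k-\mathcal C_{k+1}=\frac{\mathcal C_k-h_{k+1}^2}{1+h_{k+1}^2}\ge\frac{2\sigma(1-\gamma)\alpha_k}{1+h_{k+1}^2}\,\mathcal C_k. \tag{5.1}$$

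**Theorem 1** *For a solvable monotone LWCP and the CHKS function, $h_k\to0$.*

*Proof* If $\sum\alpha_k=\infty$, then $\mathcal C_k\to0$ by (5.1). Otherwise there is $l$ such that $\lambda_k=\prod_{j=l}^{k-1}(1-\alpha_j)\ge c>0$ for $k\ge l$. We use a comparison point, as is customary for infeasible interior-point methods. The map $F$ has the same value at iterate $k$ and at

$$(x',s',y')=\lambda_k(x^l,s^l,y^l)+(1-\lambda_k)(x^*,s^*,y^*).$$

Put $\xi=x'-\psi^k/2$ and $\eta=s'-\psi^k/2$. These vectors are bounded in $k$. Concavity gives $\psi^k\le\lambda_k\psi^l$ in every coordinate, so $\xi\ge c\hat x^l>0$ and $\eta\ge c\hat s^l>0$. By monotonicity $\langle\hat x^k-\xi,\hat s^k-\eta\rangle\ge0$, that is,

$$\langle\hat x^k,\eta\rangle+\langle\hat s^k,\xi\rangle\le\langle\hat x^k,\hat s^k\rangle+\langle\xi,\eta\rangle=O(1).$$

So $x^k$ and $s^k$ are bounded, and so is $y^k$ by the rank condition. An accumulation point exists, and therefore $h_k\to0$. □

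*Until the end of Sect. 5.2, we assume that $h_k\to0$ and $\sigma(1-\gamma)>3/8$.* Step 4 gives $\mathcal C_k\asymp h_k^2$. Hence, for large $k$,

$$\beta=\gamma\mathcal C\asymp h^2,\qquad\theta\ge\gamma\mu,\qquad h\asymp\sqrt{\theta\mu},\qquad\sup_{j\ge k}h_j\lesssim h_k. \tag{5.2}$$

Lemma 3 and (3.2) give

$$s=s^*+O(h),\qquad x_W=x_W^*+O(h),\qquad u_i\ge-Ch\quad(i\in I). \tag{5.3}$$

**Lemma 5** $\limsup\theta_k\le1-2\sigma(1-\gamma)<1/4$.

*Proof* Let $1-2\sigma(1-\gamma)<\theta'<1$. By (5.1), $\beta^+\le(1-\alpha+\alpha\theta')\beta$ for large $k$. Thus $\beta^+-\theta'\mu^+\le(1-\alpha)(\beta-\theta'\mu)$. Once $\theta\le\theta'$, this inequality persists. While $\theta>\theta'$,

$$\theta^+-\theta'\le\frac{1-\alpha}{1-\alpha+\alpha\theta}(\theta-\theta')\le(1-\alpha\theta')(\theta-\theta').$$

Finally $\sum\alpha_k=\infty$, because $\mu^+\ge(1-\alpha)\mu$ and $0<\mu_k\to0$. □

Since $2\sqrt\theta$ eventually stays below a constant smaller than $1$, we can fix $\varepsilon\in(0,1]$, $a_0\in(1/2,1)$ and $\kappa<1$ such that

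$$(2+n\chi\varepsilon)\theta\le\kappa\theta^{a_0}\quad\text{for large }k. \tag{5.4}$$

For $S\subset I$ put $G_S=\mu+\sum_{i\in S}g_i$. Let $J\subset I$ be maximal under inclusion among the sets with $\liminf G_J^k=0$; the empty set is one such set. Put $B=I\setminus J$. By maximality there is $c_0>0$ with $G_J+g_i\ge2c_0$ for all $k$ and all $i\in B$.

**Lemma 6** *There is $C_1>0$ such that, with $Y_S=(C_1\mu^\varepsilon+\sum_{i\in S}g_i^\varepsilon)^{1/\varepsilon}\asymp G_S$, the following statements hold uniformly for all large $k$ at which $G_J$ is sufficiently small.*

(i) *$u_i\ge c_0/2$ on $B$. On $I$, $r_i=O(1)$ and $r_i=O(\theta+g_i)$.*

(ii) *$(\tilde x_W,\tilde s_W)=(x_W^*,s_W^*)+O(\beta)$. For $i\in I$, $\tilde s_i=O(\beta)$ if $u_i\ge0$, and $\tilde x_i=O(\beta)$ if $u_i\le0$.*

(iii) *For $S\subset J$, with $\min\emptyset=\infty$,*

$$Y_S^+\le Y_S\Big[1-\alpha+\alpha\Big(\kappa\theta^{a_0}+CG_S+\frac{C\theta G_S}{\min_{j\in J\setminus S}g_j}\Big)\Big]. \tag{5.5}$$

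(iv) *$\alpha\ge\alpha_{\min}$ for a constant $\alpha_{\min}>0$.*

*Proof* On $B$ we have $g_i\ge c_0$, so (5.3) gives $\hat x_i\ge u_i\ge c_0/2$. By Lemma 3 and the choice of $J$, the linear function $\sum_{i\in J}x_i$ has infimum zero on the polyhedron (3.2), and so attains it. By Lemma 3 and (F2), there is a solution $(\bar x,s^*)$, depending on $k$, with $\bar x_J=0$ and $\|x-\bar x\|\lesssim h+G_J$. In particular $\bar x_i/\hat x_i=O(1)$ on $B$.

Apply Lemma 1 with $\omega_i=\hat x_i/\mu$ on $I$ and $\omega_i=1$ on $W$. Then $\rho_i=g_i/\mu$ on $I$ and $\rho_i=2$ on $W$. The pair

$$p=(\tilde x-\bar x)/(\mu\omega),\qquad q=\omega(\tilde s-s^*)/\mu$$

lies in $L_\omega$. Put $b=p+q$. By (4.1),

$$b_J=2\theta\mathbf 1,\qquad b_B=O(1),\qquad 2r_i=(Ub)_i+\bar x_i/\hat x_i\quad(i\in I). \tag{5.6}$$

On $W$, the Newton equation and Taylor's formula give

$$\tilde v_W-v_W^*=D(\tilde u_W-u_W^*)+O(\beta),\qquad D=\partial_ug(\mu,u_W).$$

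Here we used (5.2) and (5.3), and $\|D\|\le1-c$ by Lemma 2. Dividing by $\mu$ yields $b_W=D(Ub)_W+O(\theta)$. By (2.1), $U_{WB}=O(\mu)=O(\theta)$, so $\|(Ub)_W\|\le\|b_W\|+O(\theta)$. Hence $b_W$ and $(Ub)_W$ are both $O(\theta)$. This is the first claim of (ii).

For $i\in J$ and $j\in B$, (2.1) gives $U_{ij}=O(g_i)$. Now (i) follows from (5.6). If $u_i\ge0$, then $\hat s_i\le\mu$ and $g_i\hat s_i\le2\mu^2$, so $|\tilde s_i|\lesssim\theta\mu+\mu^2\lesssim\beta$. The case $u_i\le0$ is symmetric, and (ii) is proved.

For (iii), put $\underline g=\min_{J\setminus S}g_j$ and $Z=\sum_Sg_i^\varepsilon$. For $i\in S$, (2.1) and (5.6) give

$$r_i=\theta(U_{SS}\mathbf 1)_i+O\big(g_i+\theta g_i/\underline g+\theta\mu/g_i\big),$$

where the three error terms come from $B$, $J\setminus S$ and $W$. By (2.2) and the Cauchy–Schwarz inequality, $\sum_Sg_i^\varepsilon|(U_{SS}\mathbf 1)_i|\le(1+n\chi\varepsilon)Z$. Since $g_i\ge\mu$, there is $C_1$ with

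$$\sum_Sg_i^\varepsilon|r_i|\le AZ+C_1\theta\mu^\varepsilon\le AY_S^\varepsilon,\qquad A=(1+n\chi\varepsilon)\theta+CG_S+C\theta G_S/\underline g.$$

Apply Jensen's inequality to the $\varepsilon$-th power, with weights $C_1\mu^\varepsilon/Y_S^\varepsilon$ and $g_i^\varepsilon/Y_S^\varepsilon$. With (4.3), this gives $Y_S^+\le(1-\alpha+\alpha\theta+\alpha A)Y_S$. Now (5.4) yields (5.5).

For (iv), consider a small trial step $\alpha$. The component of the vector (4.2) along $(u_i,2\mu)$ is the linearization of $g_i$, and it is at least $g_i/2$. The orthogonal component has length $2\alpha|r_i|\mu$. So the linearization error of $\psi_i$ is $O(\alpha^2\mu)$. On $W$ the error is $O(\alpha^2h^2)$, by (ii) and (5.3). Therefore

$$\|\mathcal H(z+\alpha\Delta z)\|\le(1-\alpha)h+\alpha\beta+C\alpha^2h\le(1-3\alpha/4)h\le\sqrt{1-\alpha}\;h$$

for large $k$ and all $\alpha$ below a fixed constant. Every such step passes the test in Step 3. □

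**Lemma 7** *The sequence $Y_J^k$ is eventually nonincreasing, and $G_J\lesssim\mu^a$ for some $a>0$. There are a partition $J=S\cup M$ and an exponent $a_1\in(1/2,1)$ such that*

$$G_S\lesssim\mu^{a_1},\qquad g_i\gtrsim\sqrt\mu\quad(i\in M). \tag{5.7}$$

*Proof* Let $K>0$ be small and $k$ large, both independently of $a\in(0,a_0]$. If $Y_J\le K\mu^a$, then Lemma 6 applies, and $G_J\le CK\theta^a$ by (5.2). So the bracket in (5.5) for the set $J$ is at most $1-\alpha+\alpha\theta^a\le1$. By Lemma 4(i), the inequality $Y_J\le K\mu^a$ persists. By the choice of $J$, we have $Y_J<K$ at some large $k$. At that iteration $Y_J\le K\mu^a$ for a sufficiently small $a>0$. This proves the first assertion.

Let $S\subset J$ be maximal with $\liminf G_S/\sqrt\mu=0$, and put $M=J\setminus S$. Then $G_S+g_i\ge2c\sqrt\mu$ for all $k$ and all $i\in M$. Suppose $Y_S\le K\mu^a$, with $K$ small and $a\in[1/2,a_0]$. Then $g_i\ge c\sqrt\mu$ on $M$, and the last two terms in (5.5) are at most $CK\theta^a$. So this inequality also persists. At some large $k$ we have $Y_S<K\sqrt\mu$, and hence $Y_S\le K\mu^{a_1}$ for some $a_1\in(1/2,a_0]$. □

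From now on $S$ and $M$ denote the sets in (5.7). Lemma 6 now applies at all large $k$, so $\mu_k$ decreases geometrically. With $\zeta=h+G_J$ we obtain

$$\zeta\lesssim\mu^c,\qquad\sum_k\zeta_k<\infty,\qquad\sup_{j\ge k}\zeta_j\lesssim\zeta_k. \tag{5.8}$$

We next describe the motion along the solution set. For $B\subset T\subset I$, define the nonempty affine set

$$E_T=\{x_T:\ (x,s^*)\in\mathcal A,\ x_W=x_W^*,\ x_{I\setminus T}=0\},$$

with direction space $N_T$. Let $X=\operatorname{diag}(\hat x_T)$, and let $\pi$ be the projection onto $E_T$ in the norm $\|X^{-1}\cdot\|$. Then $\pi(0)=X^2\lambda$ with $\lambda\in N_T^\perp$.

**Lemma 8** *Put $G'=G_{I\setminus T}$. For large $k$ with $u_T>0$, we have $\pi(\hat x_T)=\hat x_T+O(h+G')$ and*

$$\tilde x_T=(1-2\theta)X^2\lambda+2\theta\hat x_T+O(\theta h+\theta G'+G'^2). \tag{5.9}$$

*Proof* By (F4), $\|\pi(\xi)-\xi\|\lesssim\operatorname{dist}(\xi,E_T)$ for all $\xi$. By (5.3) and (F2), $\operatorname{dist}(\hat x_T,E_T)\lesssim h+G'$. By Lemma 6, (4.1) and (F2), $\operatorname{dist}(\tilde x_T,E_T)\lesssim\beta+\theta G'+G'^2$.

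Equation (4.1) gives $\tilde s_T=\mu^2X^{-2}(2\theta\hat x_T-\tilde x_T)$, and (3.3) gives $\tilde s_T\perp N_T$. Hence

$$\pi(\tilde x_T)=\pi(2\theta\hat x_T)=(1-2\theta)\pi(0)+2\theta\,\pi(\hat x_T).$$

Since $\beta\le\theta h$, (5.9) follows. □

The map $\hat x_T\mapsto\pi(0)$ is the reweighted minimum norm iteration FOCUSS of Gorodnitsky and Rao [8]. The next proof uses its known logarithmic descent function.

**Theorem 2** *Under the standing assumptions, $z^k$ converges to a point $z^*\in\mathcal Z^*$ with $x_J^*=0$ and $x_B^*>0$, and $\|z^k-z^*\|\lesssim\zeta_k$. The limit maximizes $\sum_{i\in B}\log x_i$ on the face $x_J=0$ of (3.2).*

*Proof* Take $T=B$ and $\xi=\hat x_B$. Let $\Pi$ be the orthogonal projector onto $X^{-1}N_B$, and put $f=\Pi\mathbf 1$. The linear part of $\pi$ is $X\Pi X^{-1}$, so $\pi(\xi)-\pi(0)=Xf$. Lemma 8 gives

$$\xi^+=\xi-\alpha'Xf+O(\zeta),\qquad\alpha'=\alpha(1-2\theta)\ge\alpha_{\min}/2. \tag{5.10}$$

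Since $\xi_i\ge c_0/2$ and $\langle\mathbf 1,f\rangle=\|f\|^2$,

$$\sum_B\log(\xi_i^+/\xi_i)\le\sum_B(\xi_i^+/\xi_i-1)=-\alpha'\|f\|^2+O(\zeta).$$

By (5.8) and the lower bound on $\xi$, the sequence $\xi^k$ is bounded and $f^k\to0$. Every accumulation point $\xi^*$ is positive, lies in $E_B$ and satisfies $\mathbf 1/\xi^*\perp N_B$. It is therefore the unique maximizer of $\sum_B\log\xi_i$ on the positive part of $E_B$. Hence $\xi^k\to\xi^*$.

Because $\Pi(\xi/\xi^*)=0$,

$$Xf=X\Pi(\mathbf 1-\xi/\xi^*)=-(\pi(\xi)-\xi^*)+O(\|\xi-\xi^*\|^2).$$

So (5.10) becomes

$$\xi^+-\xi^*=(1+\alpha')(\xi-\xi^*)+O(\|\xi-\xi^*\|^2+\zeta).$$

For large $k$ this implies

$$\|\xi^k-\xi^*\|\le(1+\alpha_{\min}/4)^{-1}\big(\|\xi^{k+1}-\xi^*\|+C\zeta_k\big).$$

Iterating this inequality and using (5.8) gives $\|\xi^k-\xi^*\|\lesssim\zeta_k$. The remaining components are covered by $x_J=O(\zeta)$, by (5.3) and by the rank condition. □

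### 5.2 Local Convergence of Order Two

From now on $z^*$ is the limit in Theorem 2. The main task is to show that unit steps are eventually accepted. Only the coordinates in $M$ can prevent this.

**Lemma 9**

(i) *If $M\ne\emptyset$, then $\liminf\theta_k=0$, and $\alpha_k=1$ infinitely often.*

(ii) *$u_M>0$ for all large $k$.*

(iii) *With $T=B\cup M$, the vectors $s_T$, $\psi_T$ and $\psi_W$ are $O(\mu)$. Moreover $\theta\lesssim\mu^{2a_1-1}$.*

*Proof* (i) Consider (5.5) for the set $J$. If $\liminf\theta>0$, its bracket is eventually at most $1-\alpha+\alpha\theta^{a_0}$. If $\alpha\le\delta$ for all large $k$, the bracket is at most $(1-\alpha+\alpha\theta^{a_0})(1+CG_J)$, and $\sum_kG_J^k<\infty$. In both cases Lemma 4(i) gives $G_J\lesssim\mu^{a_0}$. This contradicts (5.7) when $M\neq\emptyset$.

(ii) Assume $M\ne\emptyset$. By (i) and (5.2), $h=o(\sqrt\mu)$ along a subsequence. On $M$ we have $|u_i|\gtrsim\sqrt\mu$, so (5.3) gives $u_M>0$ along this subsequence. Lemma 3 then provides a solution $(x^\circ,s^*)$ with $x^\circ_M>0$. The vector $\xi=x^\circ-x^*$ satisfies the hypotheses of (3.3), with $\xi_M>0$ and $\xi_S\ge0$.

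We have $\langle\xi_I,\tilde s_I\rangle=0$ and $\tilde s_B=O(\beta)$. By Lemma 4(ii), $\langle\xi_I,s_I\rangle$ and $s_B$ are $O(\mu)$. By (4.4), $s_i\le CG_S$ on $S$. Hence, for all large $k$,

$$\langle\xi_M,s_M\rangle\ge-CG_S\ge-C\mu^{a_1}. \tag{5.11}$$

Suppose that $u_M^+>0$ but $u_i\le0$ for some $i\in M$. By (4.4), $s_j^+\le C\mu^+$ for all $j\in M$, and $x_i\le C\mu$. Since $\tilde x_i=O(\beta)$, we get $x_i^+\le C\mu^+$. Thus $s_i^+=x_i^+-u_i^+\le-c\sqrt{\mu^+}$. For large $k$ this contradicts (5.11) at iteration $k+1$.

So $u_M^{k+1}>0$ implies $u_M^k>0$ for large $k$. Backward induction from the subsequence proves (ii).

(iii) By (ii) and Lemmas 6(ii) and 4(ii), the vectors $F$, $s_T$ and $(x_W-x_W^*,s_W-s_W^*)$ are $O(\mu)$. So are $\psi_W$ and $\psi_T$, because $\min\{x_i,s_i\}=s_i$ on $T$. For $i\in S$,

$$|\tilde x_i|+|\tilde s_i|\lesssim\theta\mu^{a_1}+\mu^{2a_1}\lesssim\beta^{a_1}.$$

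Lemma 4(ii) gives $x_S,s_S=O(\mu^{a_1})$. Hence $h\lesssim\mu^{a_1}$, and $\theta\asymp h^2/\mu\lesssim\mu^{2a_1-1}$. □

**Lemma 10** *For each $i\in J$, the limit $\ell_i=\lim_k\log g_i^k/\log\mu_k$ exists and lies in $(0,1]$. If $\ell_i<1$, then for every $c>0$,*

$$\theta+g_i\mu^c=o(g_i^+/g_i)\quad\text{along the iterations with }\alpha=1. \tag{5.12}$$

*Proof* Since $2\mu\le g_i\lesssim\mu^a$ for some $a>0$, the lower and upper limits lie in $(0,1]$. By (4.3) and Lemma 6(i),

$$g_i^+\le[1-\alpha+C\alpha(\theta+g_i)]\,g_i. \tag{5.13}$$

Now let $a>0$ be any number smaller than the upper limit, and let $K$ be small. Since $\theta\to0$ and $\theta\ge\gamma\mu$, the inequality $g_i\le K\mu^a$ at a large $k$ implies $C(\theta+g_i)\le\theta^a$. It therefore persists, by Lemma 4(i). It does hold at arbitrarily large $k$, so the lower limit is at least $a$. Thus $\ell_i$ exists.

If $\alpha=1$, then $\mu^+=\theta\mu$ with $\gamma\mu\le\theta\lesssim\mu^{2a_1-1}$. Hence $g_i^+/g_i=\theta^{\ell_i}\mu^{o(1)}$. For $\ell_i<1$ this dominates $\theta$, since $\theta^{1-\ell_i}$ is bounded by a positive power of $\mu$. It dominates $g_i\mu^c$, since $\theta^{\ell_i}\gtrsim\mu^{\ell_i}=g_i\mu^{o(1)}$. □

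**Theorem 3** *Under the standing assumptions, $\alpha_k=1$ for all large $k$.*

*Proof* Take $T=B\cup M$ in Lemma 8. Since $\theta\to0$, $G_S=o(\sqrt\mu)$ and $h\asymp\sqrt{\theta\mu}$, we have $\theta h+\theta G_S+G_S^2=o(h)$. Therefore

$$\tilde x_T=(1-2\theta)X^2\lambda+2\theta\hat x_T+o(h). \tag{5.14}$$

Theorem 2 and $\alpha\ge\alpha_{\min}$ give $\tilde z=z^*+O(\zeta)$, so $\tilde x_B>0$. By Lemma 6, every component of $\mathcal H(\tilde z)$ other than $\psi_M(\tilde z)$ is $o(h)$, and

$$\psi_i(\tilde z)=2\min\{\tilde x_i,0\}+o(h)\qquad(i\in M).$$

If the unit step is rejected at a large $k$, then $\|\mathcal H(\tilde z)\|^2>(1-2\sigma)h^2$. Hence $\tilde x_i\le-ch$ for some $i\in M$, and (5.14) gives $\lambda_i<0$.

Suppose there are infinitely many rejections. Then $M\ne\emptyset$. By Lemma 9(i), there are a fixed $i\in M$ and infinitely many $k$ with

$$\alpha_k\le\delta,\qquad\lambda_i^k<0,\qquad\alpha_{k+1}=1.$$

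Choose $a\in(0,1/2]$ with $\theta+\zeta\lesssim\mu^a$. We claim that at these iterations

$$\lambda^+=\lambda+O(\mu^a). \tag{5.15}$$

Put $b=X^{-2}x_T^*$. Then $b_M=0$ and $b_B=\mathbf 1/x_B^*+O(\mu^a)$. Since $X^2(\lambda-b)\in N_T$, the vector $\lambda$ is the projection of $b$ onto $N_T^\perp$ for the inner product $\langle\cdot,X^2\cdot\rangle$. Thus $\lambda=O(1)$ by (F4). Also $\lambda_B-b_B=O(\mu^a)$ by (5.14).

For $j\in M$ we have $\hat x_j=x_j+O(\mu)$, $\hat x_j\gtrsim\sqrt\mu$ and $\tilde x_j=O(\mu^a\hat x_j)$. As $1-\alpha\ge1-\delta$, it follows that

$$\hat x_j^+=(1-\alpha)\hat x_j\,(1+O(\mu^a)).$$

Define

$$b'=\lambda-(1-\alpha)^2(X^+)^{-2}X^2(\lambda-b).$$

The preceding estimates give $b'=b^++O(\mu^a)$, on both $M$ and $B$. Moreover $(X^+)^2(\lambda-b')\in N_T$. So $\lambda$ and $\lambda^+$ are the projections of $b'$ and $b^+$ for the same inner product $\langle\cdot,(X^+)^2\cdot\rangle$. Now (F4) proves (5.15).

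Since $\mu_{k+1}\ge(1-\delta)\mu_k$, we obtain $\lambda_i^{k+1}\le C\mu_{k+1}^a$. Now take iteration $k+1$, which is a unit step, as the current one. By (5.14),

$$x_i^+\le Cg_i(\theta+g_i\mu^a)+o(h).$$

By Lemma 9, $g_i^+=x_i^++O(\beta)$. By (5.7), $g_i^+\gtrsim\sqrt\beta\asymp h$. The error terms can therefore be absorbed, and $g_i^+/g_i\lesssim\theta+g_i\mu^a$. This contradicts (5.12), because $\ell_i\le1/2$ on $M$. □

We now state the main result with all of its hypotheses.

**Theorem 4** *Run Algorithm 4.1 with $\tau=0$, $t=2$ and $\sigma(1-\gamma)>3/8$, from any starting point. Assume one of the following.*

(a) *The problem is a solvable monotone LWCP, with any weight $w\ge0$.*

(b) *Assumptions 3.1 and 3.2 hold and $\mathcal H(z^k)\to0$. The last condition holds whenever $\{z^k\}$ has an accumulation point.*

*Then $z^k$ converges to some $z^*\in\mathcal Z^*$, and $\alpha_k=1$ for all large $k$. Moreover,*

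$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^p)\quad\text{for every }p\in(1,2), \tag{5.16}$$

$$\|z^k-z^*\|=O\big(\varrho^{\,2^k}\big)\quad\text{for some }\varrho\in(0,1). \tag{5.17}$$

*Proof* By Theorem 1, (a) implies (b). Theorems 2 and 3 give convergence and unit steps.

Write $G=G_J$. For large $k$ we have $z^k=\tilde z^{k-1}$. So by Lemma 6(ii), one of $x_i,s_i$ is $O(\mu)$ for each $i\in I$. Hence $|x_i|+|s_i|\lesssim g_i$ on $J$, and Lemma 9(iii) gives $h\lesssim G$. Since $x_J^*=s_J^*=0$, Theorem 2 now yields $\|z-z^*\|\asymp G$.

Put $\Gamma=G^2/\mu\ge G$. By (5.13) and (5.2),

$$G^+\lesssim G(\theta+G),\qquad\gamma\mu\le\theta\lesssim\Gamma.$$

Suppose $\ell_i<1$ for some $i\in J$. Then (5.12) and (5.13) give $\theta=o(\theta+g_i)$, so $\theta\lesssim G$. Hence $G^+\lesssim G^2$, which implies both (5.16) and (5.17).

Otherwise $\mu=G^{1+o(1)}$, so $\Gamma=G^{1+o(1)}\to0$. Then $G^+\lesssim G\Gamma=G^{2+o(1)}$, which gives (5.16). Furthermore,

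$$\Gamma^+\lesssim\frac{G^2(\theta^2+G^2)}{\theta\mu}=\Gamma\Big(\theta+\frac{G^2}{\theta}\Big)\lesssim\Gamma^2.$$

Since $G\le\Gamma$, (5.17) follows. □

By (5.17), accuracy $\epsilon$ is reached within $\log_2\log(1/\epsilon)+O(1)$ iterations. The constant depends on the problem, the parameters and the starting point. The condition $\sigma(1-\gamma)>3/8$ entered only through Lemma 5. For other parameters, Theorem 4 remains true for every run with $\limsup\beta_k/\mu_k<1/4$.

### 5.3 The General Problem

Here $F$, $\mathcal K$, $w$, $\tau$, $t$ and the parameters of the algorithm are arbitrary.

**Theorem 5** *Suppose that $\mathcal Z^*\ne\emptyset$ and that Assumption 3.1 and (1.3)–(1.5) hold. Then $z^k$ converges to some $z^*\in\mathcal Z^*$, and*

$$\|z^{k+1}-z^*\|=O\big(\|z^k-z^*\|^{1+\sqrt{1-2d}}\big).$$

*Proof* By [18, Theorems 8 and 9], $z^k\to z^*\in\mathcal Z^*$ and $\alpha_k=1$ for large $k$. Put $D_k=\operatorname{dist}(z^k,\mathcal Z^*)$. Then $D_k\asymp h_k$ and $\beta_k\asymp D_k^2$. The Newton equation, (1.3) and (1.5) give

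$$D_{k+1}\le\|z^{k+1}-\bar z^k\|\lesssim\mu_k^{-d}D_k^2.$$

The right side is $o(D_k)$, because $\mu_k\ge\beta_k$. Hence $\|\Delta z^k\|\lesssim D_k$, and summing the steps gives $\|z^k-z^*\|\asymp D_k$.

After a unit step we have the stronger relation $\mu_k=\beta_{k-1}\asymp D_{k-1}^2$. So $a_k=-\log D_k$ satisfies $a_{k+1}\ge2a_k-2d\,a_{k-1}-C$. With $p_\pm=1\pm\sqrt{1-2d}$, this reads

$$a_{k+1}-p_+a_k\ge p_-(a_k-p_+a_{k-1})-C.$$

As $0\le p_-<1$, the left side is bounded below. Thus $D_{k+1}\lesssim D_k^{p_+}$. □

## 6 Examples and Sharpness

In this section $w=0$, $m=0$ and $\tau=0$. Except in Example 2, $t=2$.

**Example 1** Let $n=2$ and $F=s-(x_1+x_2-2)\mathbf 1$. Start with $x_1=x_2$ and $s_1=s_2$. This symmetry is preserved, so under Theorem 4 the iterates converge to $x^*=(1,1)$, $s^*=0$. The Jacobian maps the direction $\Delta\mu=0$, $\Delta x=(1,-1)$, $\Delta s=0$ to a vector of norm $\sqrt2\,(1-u_1/g_1)=O(\mu^2)$. Thus $\|\mathcal H'(z^k)^{-1}\|\gtrsim\mu_k^{-2}$, and (1.3) fails.

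**Example 2** Theorem 4 is false for every $t\in[1,2)$. Let $n=1$, $F=x-s$ and $x^0=s^0$. The only solution is $0$, and

$$\tilde x=\tilde s=\mu^{t/2}(1-t/2+t\theta/2).$$

Suppose that the conclusion of Theorem 4 holds. Then $\|z^{k+1}\|\asymp\mu_k^{t/2}$, so $\theta_k\to0$ and $h_{k+1}\asymp\|z^{k+1}\|$. Hence $\mu_{k+2}\asymp\|z^{k+1}\|^2$ and $\|z^{k+3}\|\asymp\|z^{k+1}\|^t$. This contradicts (5.16) for $p>\sqrt t$.

**Theorem 6** *Fix $\sigma\in(0,1/2)$ and $\delta\in(0,1)$. For all sufficiently small $\gamma$, there is a solvable monotone problem (1.2) with the following properties.*

(i) *From some starting point, $z^k\to0\in\mathcal Z^*$ and $\|z^{k+1}\|/\|z^k\|^2\to\infty$.*

(ii) *If $\sigma<3/8$, then from some starting point, $z^k\to0$ and $\liminf\|z^{k+1}\|/\|z^k\|>0$.*

We first construct the problem. Let $n\ge9$ and $\nu=1-4/n>1/2$. Let $e_1,e_2,e_3$ be the first three coordinate vectors, with indices read modulo $3$. Put

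$$a^j=\mathbf 1-2e_j,\qquad b^j=a^{j-1}a^j=\mathbf 1-2e_{j-1}-2e_j.$$

The two triples have the same positive definite Gram matrix, with diagonal entries $n$ and off-diagonal entries $n-4$. So there is a partial isometry $U$ with $Ub^j=a^j$ that vanishes on the orthogonal complement of the $b^j$. Define

$$F(x,s)=\gamma^3[\,x-s-U(x+s)\,].$$

The problem is monotone because $\|U\|=1$, and $0$ is a solution.

**Lemma 11** *Let $\rho>0$, let $\eta=\mu/\rho$ be sufficiently small, and suppose $\|u/\rho-a^j\|\le\eta$. Then there is $\tilde\rho=2\nu\theta\rho\,(1+O(\eta))$ such that*

$$\tilde u=\tilde\rho\,(a^{j+1}+O(\eta^2)),\qquad\tilde v=\tilde\rho\,(b^{j+1}+O(\eta^2)),\qquad\|\mathcal H(\tilde z)\|^2=8\tilde\rho^2(1+O(\eta)).$$

*All constants depend only on $n$.*

*Proof* See the Appendix. □

*Proof of Theorem 6* If $\sigma<3/8$, choose $n$ so large that $\phi^*:=1/(4\nu^2)<1-2\sigma$. Otherwise take $n=9$.

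For $\phi$ in a fixed compact subset of $(0,1)$, start from

$$\mu_0=\gamma,\qquad\rho_0=\frac{\sqrt{\phi/32}}{\nu\gamma},\qquad u^0=\rho_0a^1,\qquad v^0=g(\mu_0,u^0).$$

Then $\eta_0=O(\gamma^2)$ and $\theta_0=\mathcal C_0=\gamma^2(1+O(\gamma^2))$. After a unit step, Lemma 11 gives $\eta^+=\eta\,(1+O(\eta))/(2\nu)$. So its hypothesis is reproduced, and $\eta$ decreases geometrically.

Put $\phi_k=\|\mathcal H(\tilde z^k)\|^2/\mathcal C_k$. The unit step is accepted whenever $\phi_k\le1-2\sigma$. If the first $k\ge1$ steps are unit steps, then $\mathcal C_k=h_k^2(1+O(\gamma^2))$ and $\theta_k=\mathcal C_k/\mathcal C_{k-1}=\phi_{k-1}(1+O(\gamma^2))$. Hence, uniformly in $k$,

$$\phi_0=\phi\,(1+O(\gamma^2)),\qquad\phi_k=\frac{\tilde\rho_k^{\,2}}{\rho_k^2}\,(1+O(\gamma^2))=4\nu^2\phi_{k-1}^2(1+O(\gamma^2)). \tag{6.1}$$

For $k\ge1$ we also have $\|z^k\|\asymp\rho_k$.

(i) Take $\phi<\min\{1/8,(1-2\sigma)/2\}$. By (6.1), all steps are unit steps and $\phi_k\to0$. So $z^k\to0$, and

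$$\|z^{k+1}\|/\|z^k\|^2\asymp\rho_{k+1}/\mu_{k+1}=1/\eta_{k+1}\to\infty.$$

(ii) Choose $\epsilon>0$ with $\Omega_0=[\phi^*-2\epsilon,\phi^*+2\epsilon]\subset(0,1-2\sigma)$, and put $\Omega=[\phi^*-\epsilon,\phi^*+\epsilon]$. Let $\Omega_+$ and $\Omega_-$ be the sets of $\phi\in\Omega_0$ for which the first $\phi_k$ outside $\Omega$ exists and lies above, respectively below, $\Omega$. For small $\gamma$, each of these disjoint sets contains an endpoint of $\Omega_0$.

Up to the first exit, the $\phi_k$ depend continuously on $\phi$. By (6.1), if $\phi_k$ is an endpoint of $\Omega$, then $\phi_{k+1}$ lies strictly beyond that endpoint. It follows that $\Omega_+$ and $\Omega_-$ are relatively open. Since $\Omega_0$ is connected, some $\phi$ belongs to neither set.

For this $\phi$, all $\phi_k$ lie in $\Omega$. By (6.1), the ratios $\rho_{k+1}/\rho_k$, $k\ge1$, stay in a compact subset of $(0,1)$. □

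## 7 Conclusion and Final Discussion

With the CHKS function and an Armijo constant above $3/8$, NSNA needs no regularity assumption on a solvable monotone LWCP. From every starting point it converges to the analytic center of a face of the solution set, R-quadratically and with every Q-order below two. Section 6 shows that the threshold cannot be lowered, that the exponent $t=2$ is needed, and that $p=2$ cannot be included in (5.16).

Several questions remain. Theorem 4 does not cover $\tau>0$, nonlinear $F$, boundary weights on nonpolyhedral blocks, or the borderline value $\sigma(1-\gamma)=3/8$. In those cases we obtain only Theorem 5, which keeps (1.3)–(1.5). We also do not know whether the hypothesis $\mathcal H(z^k)\to0$ in Theorem 4(b) is automatic for nonpolyhedral cones.

## Appendix

**The proof of Lemma 1** On $L_\omega$ we have $\|p-q\|\le\|p+q\|$. So $(p,q)\mapsto p+q$ is a bijection onto $\mathbb R^n$. This defines $U$ and gives $\|U\|\le1$.

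Put $\kappa_{ij}=\min\{\rho_i/\rho_j,\rho_j/\rho_i\}$. Call an $n\times n$ matrix depending on $\omega$ *localized* if its entries are $O(\kappa_{ij})$, uniformly in $\omega$. Sums and products of localized matrices are localized, because $\kappa_{il}\kappa_{lj}\le\kappa_{ij}$.

Let $\Pi$ be the orthogonal projector onto $L_\omega$, and let $D=\operatorname{diag}(\omega,1/\omega)$. Then $D\Pi D^{-1}$ is the projector onto $L$ for the inner product $\langle\cdot,D^{-2}\cdot\rangle$. By (F4) and the symmetry of $\Pi$,

$$|\Pi_{ab}|\le C\min\{D_a/D_b,\ D_b/D_a\}.$$

For $a\in\{i,n+i\}$ and $b\in\{j,n+j\}$, we have $\rho_i=D_a+1/D_a$ and $\rho_j=D_b+1/D_b$. The minimum above is therefore at most $\kappa_{ij}$. So the four blocks of $\Pi$ are localized.

In the orthonormal coordinates $(p+q)/\sqrt2$, $(p-q)/\sqrt2$, the space $L_\omega$ is the graph of $U$. In these coordinates the first block column of $\Pi$ consists of $N=(\mathrm{Id}+U^TU)^{-1}$ and $UN$. Both are therefore localized. The spectrum of $N$ lies in $[1/2,1]$, so by the Cayley–Hamilton theorem $N^{-1}$ is a polynomial in $N$ with bounded coefficients. Hence $U=(UN)N^{-1}$ is localized, which proves (2.1).

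Finally, $|(\rho_i/\rho_j)^{\varepsilon/2}-1|\,\kappa_{ij}\le\varepsilon$. So every entry of $\Lambda U_{SS}\Lambda^{-1}-U_{SS}$ is at most $\chi\varepsilon$ in absolute value, and (2.2) follows. □

**The proof of Lemma 11** The matrix $A=U\operatorname{diag}(a^j)$ is a contraction that fixes $a^{j+1}$. We first show that its fixed space is one-dimensional. If $A\xi=\xi$, then $\xi=\sum_lc_la^l$. As $U$ preserves the norm of $a^j\xi$, we have $a^j\xi=\sum_lc_lb^l$. Comparing the two expressions gives

$$c_j(e_{j-1}+e_j)+c_{j-1}(e_{j+1}-e_j)=0,$$

so $c_j=c_{j-1}=0$. Also $U^Ta^{j+1}=b^{j+1}$, and hence $A^Ta^{j+1}=a^{j+1}$.

The Newton equations are $\tilde u=U\tilde v$ and $\tilde v=(u/g)\tilde u+4\mu\beta\,\mathbf 1/g$. Under the hypothesis of the lemma,

$$u/g=a^j(\mathbf 1-f),\qquad f=2\eta^2(\mathbf 1+O(\eta)),\qquad 4\mu\beta\,\mathbf 1/g=4\theta\rho\eta^2(\mathbf 1+O(\eta)).$$

Therefore

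$$(\mathrm{Id}-A)\tilde u=-A(f\tilde u)+4\theta\rho\eta^2\,U(\mathbf 1+O(\eta)).$$

Write $\tilde u=\tilde\rho\,a^{j+1}+u'$ with $u'\perp a^{j+1}$. Since $\mathrm{Id}-A$ is injective on $(a^{j+1})^\perp$, we get $\|u'\|\le C\eta^2(|\tilde\rho|+\theta\rho)$. Taking the inner product of the last display with $a^{j+1}$ gives

$$n\tilde\rho+O(\eta\|\tilde u\|)=2\theta\rho\,(n-4+O(\eta)).$$

These two relations yield the formulas for $\tilde\rho$ and $\tilde u$. The formula for $\tilde v$ follows from the second Newton equation. Finally, $F$ vanishes at $\tilde z$, $\beta=O(\eta\tilde\rho)$, and $\psi(\tilde z)=\tilde\rho\,(b^{j+1}-\mathbf 1+O(\eta^2))$ with $\|b^{j+1}-\mathbf 1\|^2=8$. □
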